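\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\FP}{FP}

\newtheorem{fed}{Definition}[section]
\newtheorem{teo}[fed]{Theorem}
\newtheorem*{teo*}{Theorem}
\newtheorem{lem}[fed]{Lemma}
\newtheorem{pro}[fed]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[fed]{Remark}
\newtheorem{exa}[fed]{Example}

\begin{document}

\title[Lowering a convex frame potential]{How many vectors must move to lower a convex frame potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the sequences with prescribed norms in $\RR^d$ or $\CC^d$ at which a strictly convex potential cannot be lowered by replacing $k$ vectors. The least $k$ that forces all of them to be global minimizers, for all choices of norms, is $k=d$. For $k=o(d)$, their Benedetto--Fickus potential exceeds the minimum by a worst-case factor that tends to $1.2775\ldots$. For $k=(1-\eta)d$ and $d\to\infty$, the worst relative excess has order $\eta^5$ over $\CC$ and $\eta^7$ over $\RR$, and we find the leading constants as $\eta\to0$.
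\end{abstract}
\maketitle

\section{Introduction}

Let $\FF=\RR$ or $\CC$ and let $d\geq2$. A sequence $\cF=\{\phi_i\}_{i=1}^m$ in $\FF^d$ has {\sl frame operator} $S^\cF=\sum_i\phi_i\phi_i^*$. It is a {\sl frame} when $S^\cF$ is invertible, and then the extreme eigenvalues of $S^\cF$ are its {\sl frame bounds}. The frame is {\sl tight} if the bounds agree, and {\sl Parseval} if both equal $1$. Given positive numbers $\ba=(a_i)_{i=1}^m$ and a convex function $f:[0,\infty)\to\RR$, put
\[
\cB(\ba)=\{\{\phi_i\}_{i=1}^m\subset\FF^d:\ \|\phi_i\|^2=a_i \text{ for all } i\},\qquad P_f(\cF)=\tr f(S^\cF).
\]

For $f(x)=x^2$ we obtain the frame potential $\FP$ of Benedetto and Fickus. Its local minimizers in $\cB(\ba)$ are global, by \cite{BF} for equal norms and by \cite{CFKLT} in general. Massey and Ruiz \cite{MR} showed that the global minimizers of $\FP$ minimize every $P_f$. They also reduced the study of local minimizers of $P_f$ to their Problem $(\star)$, which asks whether a non-optimal orthogonal union of two tight frames can always be improved by a small perturbation. For strictly convex $f$ and $\FF=\CC$, Massey, Ruiz and Stojanoff \cite{MRS} proved that local minimizers are indeed global. Massey, Rios and Stojanoff \cite{MRiS} extended this to the case in which some of the vectors are held fixed.

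Thus arbitrarily small moves suffice to improve a non-optimal frame. We ask how far this can be strengthened by limiting the \emph{number} of vectors that move. Call $\cG\in\cB(\ba)$ a {\sl $k$-neighbor} of $\cF\in\cB(\ba)$ if the two sequences differ in at most $k$ positions. Call $\cF$ a {\sl $k$-minimizer} of $P_f$ if $P_f(\cF)\leq P_f(\cG)$ for all its $k$-neighbors, however distant. These are the sequences at which every method that replaces $k$ vectors at a time, and accepts only strict improvements, must stop.

Updates of one vector at a time have been studied in the design of CDMA signatures, where suboptimal fixed points and ways to leave them are known \cite{UY,Ro,AA}. We are not aware of earlier sharp bounds for the potential at such points, even for $k=1$.

Our starting point is an explicit criterion. For a set of indices $J$ let $G_J$ be the Grammian of $\{\phi_i\}_{i\in J}$, with $\|G_\emptyset\|=0$. For an eigenvalue $c$ of $S^\cF$ let $I_c=\{i:\ S^\cF\phi_i=c\phi_i\}$. The symbol $\prec$ denotes majorization.

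\begin{teo*}[A]
Let $f$ be strictly convex, $k\geq1$ and $\cF\in\cB(\ba)$. The following are equivalent.
\begin{itemize}
\item[a)] $\cF$ is a $k$-minimizer of $P_f$.
\item[b)] $S^\cF\prec S^\cG$ for every $k$-neighbor $\cG$ of $\cF$.
\item[c)] Each $\phi_i$ is an eigenvector of $S^\cF$, and
\begin{equation}\label{crit}
\la_{\min}(G_J)-\|G_K\|\geq c-c'
\end{equation}
for all eigenvalues $c>c'$ of $S^\cF$ and all $\emptyset\neq J\subseteq I_c$, $K\subseteq I_{c'}$ with $|J|+|K|\leq k$.
\end{itemize}
\end{teo*}

We may therefore speak of $k$-minimizers without naming $f$. Over $\CC$, the equivalence of a) and b) also follows from the theory of optimal completions \cite{MRS,FMP}. The new item is c), and it leads to the exact threshold.

\begin{teo*}[B]
Let $1\leq k\leq d$.
\begin{itemize}
\item[a)] Every $d$-minimizer is a global minimizer of every convex potential $P_f$.
\item[b)] If $\cB(\ba)$ contains a tight frame, then every $k$-minimizer in $\cB(\ba)$ is a frame whose bounds have ratio at most $d/k$.
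\item[c)] The ratio $d/k$ in b) is attained by a frame of $d+k$ vectors. In particular, $d$ cannot be replaced by $d-1$ in a).
\end{itemize}
\end{teo*}

Our main results measure what is lost below the threshold. For $\cF\in\cB(\ba)$ let $\Gamma(\cF)=\FP(\cF)/\min_{\cB(\ba)}\FP$. Let $\Gamma_\FF(d,k)$ be the supremum of $\Gamma(\cF)$ over all $m$, all $\ba$ and all $k$-minimizers $\cF$ in $\FF^d$. Let $t=2.2653\ldots$ be the only positive root of
\begin{equation}\label{quintic}
t^5+4t^4-20t^2-24t-8=0,
\end{equation}
and put
\[
\Gamma_*=\frac{(t+1)(3t+1)}{t(3t+2)}=1.2775\ldots
\]

\begin{teo*}[C]
Over either field, the following hold.
\begin{itemize}
\item[a)] Every $1$-minimizer satisfies $\Gamma(\cF)\leq\Gamma_*$.
\item[b)] For each $\eps>0$ there is $\alpha>0$ such that, for all large $d$, some $\lfloor\alpha d\rfloor$-minimizer in $\FF^d$ with at most $d/\alpha$ vectors satisfies $\Gamma(\cF)\geq\Gamma_*-\eps$.
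\end{itemize}
Hence $\Gamma_\FF(d,k)\to\Gamma_*$ if $d\to\infty$ and $k=o(d)$.
\end{teo*}

In the worst case, then, replacing $o(d)$ vectors at once is asymptotically no better than replacing one. When $k$ is comparable to $d$, the answer depends on the field. Throughout the paper,
\[
p=2,\quad\kappa=\frac{4^3}{5^5}\quad\text{if }\FF=\CC,\qquad\qquad p=3,\quad\kappa=\frac{6^4\pi^2}{7^7}\quad\text{if }\FF=\RR .
\]

\begin{teo*}[D]
With $\asymp$ denoting equality up to absolute constant factors, the following hold.
\begin{itemize}
\item[a)] For all $1\leq k\leq d$, with $\eta=1-k/d$,
\[
\Gamma_\FF(d,k)-1\ \asymp\ \eta^{2p+1}+\min\{\eta^3,\eta/d\}.
\]
\item[b)] For $0<\eta<1$ let $\Delta^-(\eta)$ and $\Delta^+(\eta)$ be the lower and upper limits of $\Gamma_\FF(d,\lceil(1-\eta)d\rceil)-1$ as $d\to\infty$. Then $\Delta^\pm(\eta)\sim\kappa\,\eta^{2p+1}$ as $\eta\to0$.
\end{itemize}
\end{teo*}

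All our examples are orthogonal unions of two tight frames, as in Problem $(\star)$. For $k\geq2$ they necessarily have unequal norms (Remark \ref{equal}). The results concern the worst case. They say nothing about random starting points, or about chains of moves that leave the potential unchanged.

Section \ref{prelim} collects the facts on majorization that we use. Theorems (A) and (B) are proved in Section \ref{structure}, Theorem (C) in Section \ref{few} and Theorem (D) in Section \ref{many}. Three probabilistic lemmas are deferred to the Appendix.

\section{Preliminaries}\label{prelim}

For nonnegative vectors $x,y$, padded with zeros to a common length, $x\prec y$ means that they have the same sum and that, for each $n$, the sum of the $n$ largest entries of $x$ is at most that of $y$. For positive semidefinite $S$ we write $\la(S)$ for its eigenvalues in nonincreasing order, and $S\prec S'$ means $\la(S)\prec\la(S')$.

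We use three standard facts \cite{Bh}. First, $x\prec y$ implies $\sum f(x_i)\leq\sum f(y_i)$ for convex $f$. If $f$ is strictly convex, equality forces $x$ to be a permutation of $y$. Second, the maximum (minimum) of $\tr(P_ZS)$ over orthogonal projections $P_Z$ onto $n$-dimensional subspaces is the sum of the $n$ largest (smallest) eigenvalues of $S$ (Ky Fan). Third, $\la(A)^\uparrow+\la(B)\prec\la(A+B)$, where the arrow reverses the order (Lidskii).

\begin{rem}\label{corners}
If $\tr S=\tr S'$, then to prove $S\prec S'$ it suffices to compare the partial sums at those $n$ with $\la_n(S)>\la_{n+1}(S)$. Indeed, between consecutive such indices (together with $0$ and $d$) the partial sums of $\la(S)$ are affine in $n$, while those of $\la(S')$ are concave.
\end{rem}

The Schur--Horn theorem takes the following form, over either field and for any $m\geq1$.

\begin{teo}[\cite{Ho,AMRS}]\label{SH}
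A positive semidefinite operator $S$ on $\FF^d$ equals $S^\cF$ for some $\cF\in\cB(\ba)$ if and only if $\ba\prec\la(S)$. In particular, $\cB(\ba)$ contains a tight frame if and only if $\max_i a_i\leq\frac1d\sum_ia_i$.
\end{teo}

\begin{lem}\label{gap}
Let $\cF,\cG\in\cB(\ba)$ and $h\geq0$. With $z_+=\max\{z,0\}$,
\[
\FP(\cF)-\FP(\cG)\leq\tr(S^\cF-hI)^2-\sum_{i=1}^m(a_i-h)_+^2 .
\]
\end{lem}
\begin{proof}
Since the traces agree, the left side equals $\tr(S^\cF-hI)^2-\tr(S^\cG-hI)^2$. The function $(z-h)_+^2$ is convex, vanishes at $0$ and is at most $(z-h)^2$. Now use $\ba\prec\la(S^\cG)$.
\end{proof}

For $x\in\FF^M$ and $1\leq k<M$ let $\Sigma_k(x)=\min_{|J|=k}\sum_{i\notin J}|x_i|^2$. This is the squared distance from $x$ to the set of vectors with at most $k$ nonzero entries. We have $\Sigma_k(x)\leq(1-k/M)\|x\|^2$ and
\begin{equation}\label{var}
\Sigma_k(x)=\max_{\tau\geq0}\Big[\sum_{i}\min\{|x_i|^2,\tau\}-k\tau\Big].
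\end{equation}
Indeed, the bracket is at most $\sum_{i\notin J}|x_i|^2$ whenever $|J|=k$, and it equals $\Sigma_k(x)$ when $\tau$ is the $k$-th largest of the $|x_i|^2$.

\section{The structure of $k$-minimizers}\label{structure}

We write $S=S^\cF$. Let $E_c$ be the eigenspace of $S$ for the eigenvalue $c$, let $n_c=\dim E_c$, and let $\ell$ be the least eigenvalue.

\begin{proof}[Proof of Theorem {\rm(A)}]
The implication b)$\Rightarrow$a) is immediate.

\smallskip
a)$\Rightarrow$c). Fix $i$ and let $A=S-\phi_i\phi_i^*$. Let $\psi$ be an eigenvector of $A$ for its least eigenvalue, with $\|\psi\|^2=a_i$. Lidskii's inequality gives $A+\psi\psi^*\prec S$, so by a) these operators have the same eigenvalues. Comparing the traces of their squares gives $\langle A\phi_i,\phi_i\rangle=a_i\la_{\min}(A)$. Hence $\phi_i$ is an eigenvector of $A$, and so of $S$.

Suppose that \eqref{crit} fails, and put $\mu=\la_{\min}(G_J)$ and $\mu'=\|G_K\|$. We shall construct a $k$-neighbor $\cG$ with
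\begin{equation}\label{transfer}
S^\cG=S-B+(\tr B)\,vv^*,
\end{equation}
where $v\in E_{c'}$ is a unit vector, $B\geq0$ has range in $E_c$, and $0<\tr B<c-c'$. On $E_c\oplus\FF v$ the eigenvalues of $S$ are endpoints of $[c',c]$. Those of $S^\cG$ have the same sum and lie in $[c',c]$, at least one of them in the interior. On the orthogonal complement the two operators agree. Comparing $f$ with its chord on $[c',c]$ then gives $P_f(\cG)<P_f(\cF)$, contradicting a).

If $\mu=0$ we perturb along a linear relation, an idea from \cite{BF,CFKLT}. Take $x\neq0$ with $\sum_{i\in J}x_i\phi_i=0$, write $x_i=\omega_i|x_i|$ with $|\omega_i|=1$, and take any unit $v\in E_{c'}$. For small $\eps>0$ choose $\vartheta_i\in[0,\pi/4]$ with $\sqrt{a_i}\sin\vartheta_i\cos\vartheta_i=\eps|x_i|$. Replace $\phi_i$, for $i\in J$, by
\[
\psi_i=\cos\vartheta_i\,\phi_i+\sqrt{a_i}\,\sin\vartheta_i\,\overline{\omega_i}\,v .
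\]
The norms are preserved and the mixed terms in $\sum_J\psi_i\psi_i^*$ cancel. So \eqref{transfer} holds with $B=\sum_J\sin^2\vartheta_i\,\phi_i\phi_i^*$, whose trace is positive and tends to $0$ with $\eps$.

If $\mu>0$, let $S_0=\sum_{i\in J\cup K}\phi_i\phi_i^*$. There are unit vectors $u\in E_c$ and $v\in E_{c'}$ with $S_0u=\mu u$ and $S_0v=\mu'v$. Since $\mu-\mu'<c-c'$, we can choose $\sigma\in(0,c-c')$ with $\mu-\mu'\leq\sigma\leq\mu$. Then $\mu'+\sigma\geq\max\{\mu,\mu'\}$, so $S_0-\sigma uu^*+\sigma vv^*$ is positive semidefinite and majorizes $S_0$. By Theorem \ref{SH} it is the frame operator of a sequence with squared norms $(a_i)_{i\in J\cup K}$. This gives \eqref{transfer} with $B=\sigma uu^*$.

\smallskip
c)$\Rightarrow$b). Let $\cG=\{\psi_i\}\in\cB(\ba)$ agree with $\cF$ outside a set $H$ with $|H|\leq k$, and put $A=\sum_{i\notin H}\phi_i\phi_i^*$. Let $V=\bigoplus_{c\geq c_0}E_c$ for an eigenvalue $c_0>\ell$. By Remark \ref{corners} and Ky Fan's principle, it suffices to find a subspace $V'$ with $\dim V'=\dim V$ and $\tr(P_{V'}S^\cG)\geq\tr(P_VS)$.

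Let $H_+=\{i\in H:\phi_i\in V\}$, let $W$ be the span of $\{\phi_i\}_{i\in H_+}$, and let $Y=V\ominus W$. By \eqref{crit} with $K=\emptyset$ we have $\dim W=|H_+|$. The subspaces $W$, $Y$ and $V^\perp$ are invariant under $A$. For $c\geq c_0$ with $H\cap I_c\neq\emptyset$, the eigenvalues of $A$ on $W\cap E_c$ are at most $c-\la_{\min}(G_{H\cap I_c})$. For $c'<c_0$, those on $E_{c'}$ are at least $c'-\|G_{H\cap I_{c'}}\|$. By \eqref{crit}, no eigenvalue of $A$ on $W$ exceeds an eigenvalue of $A$ on $V^\perp$. Therefore $\tr(P_ZA)\geq\tr(P_WA)$ for every subspace $Z\subseteq Y^\perp=W\oplus V^\perp$ of dimension $|H_+|$.

Choose such a $Z$ so that $V'=Y\oplus Z$ contains $\psi_i$ for all $i\in H_+$. Then
\[
\tr(P_{V'}S^\cG)\geq\tr(P_YA)+\tr(P_WA)+\sum_{i\in H_+}a_i=\tr(P_VS).\qedhere
\]
\end{proof}

Let $\cF$ be a $k$-minimizer and let $c>0$ be an eigenvalue of $S$. Then $\{\phi_i\}_{i\in I_c}$ is a tight frame for $E_c$ with bound $c$. In particular $\|G_{I_c}\|=c$ and $\sum_{i\in I_c}a_i=cn_c$. We call $r_c=|I_c|-n_c$ the {\sl excess} of $c$. If $r_c=0$ then $G_{I_c}=cI$.

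\begin{lem}\label{relations}
Let $\cF$ be a $k$-minimizer.
\begin{enumerate}
\item If $r_c=0$ for all eigenvalues $c>\ell$, then $S\prec S^\cG$ for all $\cG\in\cB(\ba)$.
\item Let $c>\ell$ and $H\subseteq I_c$, and let $x\in\FF^H$ be a unit vector with $\sum_{i\in H}x_i\phi_i=0$. Then $|H|>k$ and $1-\ell/c\leq\Sigma_k(x)$.
\item If $c>\ell$ and $r_c\geq1$, then $n_c\geq k$ and $\ell/c\geq k/d$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) The eigenvalues of $S$ above $\ell$, with multiplicity, form a subsequence of $\ba$. Apply $\ba\prec\la(S^\cG)$ and Remark \ref{corners}.

(2) By \eqref{crit}, $\la_{\min}(G_J)\geq c-\ell>0$ for nonempty $J\subseteq H$ with $|J|\leq k$. Hence $|H|>k$. Since $\|G_H\|\leq c$ and $G_Hx=0$, we have $G_H\leq c(I-xx^*)$. Passing to principal submatrices gives $c-\ell\leq c\,(1-\sum_{i\in J}|x_i|^2)$ for every $J\subseteq H$ with $|J|=k$.

(3) Apply (2) to a set $H\subseteq I_c$ with $|H|=n_c+1\leq d$, and use $\Sigma_k(x)\leq1-k/|H|$.
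\end{proof}

\begin{exa}\label{simplex}
Let $1\leq k\leq d$, let $\{e_i\}$ be the canonical basis and let $e=d^{-1/2}\sum_ie_i$. Let $\cF$ consist of the $d$ vectors $\sqrt d\,e_i-e$ and of $k$ copies of $e$. Then $S^\cF=d(I-ee^*)+k\,ee^*$. The first group has Grammian $(d\delta_{ij}-1)_{i,j}$. Thus for $J\neq\emptyset$ in the first group and $K$ in the second,
\[
\la_{\min}(G_J)-\|G_K\|=d-|J|-|K| .
\]
By Theorem (A), $\cF$ is a $k$-minimizer, with frame bounds $k$ and $d$. The largest squared norm is $d-1\leq\frac1d\tr S^\cF$, so a tight frame with the same norms exists.
\end{exa}

\begin{proof}[Proof of Theorem {\rm(B)}]
If $c>\ell$ then $n_c<d$, so a) follows from items (3) and (1) of Lemma \ref{relations}. For b), we may assume that the largest eigenvalue $c$ of $S$ exceeds $\ell$. Then $c>\frac1d\tr S\geq\max_ia_i$. Hence $G_{I_c}\neq cI$, so $r_c\geq1$ and item (3) applies. Finally, c) is Example \ref{simplex}.
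\end{proof}

\begin{rem}\label{equal}
By Lemma \ref{relations}, a $1$-minimizer with $\ell=0$ is a global minimizer. If all $a_i$ are equal and $k\geq2$, then \eqref{crit} with $|J|=|K|=1$ shows that $S$ has only one positive eigenvalue. So either $\ell=0$ or $\cF$ is tight. For equal norms, every $2$-minimizer is therefore global.
\end{rem}

\section{Replacing few vectors}\label{few}

With $t$ as in \eqref{quintic}, put
\[
h_*=t\sqrt{\frac{t+1}{3t+1}}=1.466\ldots,\qquad\gamma=\frac{2t+1}{(t+1)(3t+1)}=1-\frac1{\Gamma_*}.
\]
Multiplied by $t$, equation \eqref{quintic} becomes $(t^3+2t^2+4t+2)^2=4(t+1)^3(3t+1)$. Hence
\[
h_*^2+1-\gamma=\frac{t\,(t^3+2t^2+4t+2)}{(t+1)(3t+1)}=2h_*,
\]
that is, $(h_*-1)^2=\gamma$. For $z\geq0$ define $R(z)$ by
\begin{equation}\label{R}
(z+1)^2R(z)=(z+1-h_*)^2-\frac{z+1}{z}\,(z-h_*)_+^2,
\end{equation}
where the last term is $0$ at $z=0$.

\begin{lem}\label{scalar}
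$R(z)\leq\gamma$ for all $z\geq0$, with equality at $z=0$ and at $z=t$.
\end{lem}
\begin{proof}
For $z\geq h_*$ we compute
\[
R(z)=\frac1{z+1}-\frac{h_*^2}{z(z+1)^2},\qquad R'(z)=\frac{h_*^2(3z+1)-z^2(z+1)}{z^2(z+1)^3}.
\]
The function $z^2(z+1)/(3z+1)$ is increasing and equals $h_*^2$ at $t>h_*$. So the maximum of $R$ on $[h_*,\infty)$ is $R(t)=\gamma$. On $[0,h_*]$, $R(z)=(1-h_*/(z+1))^2$ is the square of a monotone function. It is therefore at most $\max\{R(0),R(h_*)\}$, and $R(0)=(h_*-1)^2=\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem {\rm(C)}]
a) By Remark \ref{equal} and scaling, we may assume $\ell=1$. For $c>1$, \eqref{crit} gives $a_i\geq c-1$ for all $i\in I_c$. Since $(a-h_*)_+^2/a$ is nondecreasing in $a$,
\[
\sum_{i\in I_c}(a_i-h_*)_+^2\geq cn_c\,\frac{(c-1-h_*)_+^2}{c-1}.
\]
Lemmas \ref{gap} and \ref{scalar} now give, for every $\cG\in\cB(\ba)$,
\[
\FP(\cF)-\FP(\cG)\leq\sum_cn_c\,c^2R(c-1)\leq\gamma\FP(\cF).
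\]
Thus $\Gamma(\cF)\leq1/(1-\gamma)=\Gamma_*$.

\smallskip
b) Let $\nu=(h_*-1)/(h_*-1+h_*/t)\in(0,1)$, so that
\begin{equation}\label{nu}
1-\nu=h_*\Big(1-\nu\,\frac{t+1}t\Big).
\end{equation}
Fix an integer $L\geq5$. For large $d$ put
\[
n=\lfloor\nu d\rfloor,\qquad N=\lfloor n(t+1)/t\rfloor,\qquad N'=L(d-n),\qquad\ell=1+5/L .
\]
By \eqref{nu}, $n\leq N<d$. Lemma \ref{rip} with $\zeta=1/(2L)$ gives a number $\alpha_0>0$, a projection $P$ of size $N$ and rank $n$, and a projection $P'$ of size $N'$ and rank $d-n$. Let $\cF_1\subset\FF^n$ have Grammian $(t+1)P$. Let $\cF_2$ lie in the orthogonal complement of $\FF^n$ in $\FF^d$ and have Grammian $\ell P'$. Let $\cF$ be their union.

The eigenvalues of $S^\cF$ are $t+1$ and $\ell$, and all vectors are nonzero. If $J$ indexes vectors of $\cF_1$, $K$ indexes vectors of $\cF_2$, and both have size at most $\alpha_0\min\{N,N'\}$, then
\[
\la_{\min}(G_J)\geq(t+1)\Big(\frac nN-\frac1{2L}\Big)\geq t-\frac2L,\qquad\|G_K\|\leq\frac{3\ell}{2L}\leq\frac3L .
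\]
Since $t+1-\ell=t-5/L$, condition \eqref{crit} holds. So for some $\alpha>0$ depending only on $L$, $\cF$ is a $\lfloor\alpha d\rfloor$-minimizer with at most $d/\alpha$ vectors.

We build a competitor $\cG$ with the same norms. Make the $N$ vectors of $\cF_1$ mutually orthogonal, and arrange those of $\cF_2$ as a tight frame for the remaining $d-N$ dimensions. Theorem \ref{SH} allows this, because the required bound $\ell(d-n)/(d-N)$ is at least $\ell$. Up to errors $O(1/L)+o(1)$ as $d\to\infty$, the operator $S^\cG$ has $N$ eigenvalues equal to $t$ and, by \eqref{nu}, $d-N$ eigenvalues equal to $h_*$. Up to errors of the same size, $\FP(\cF)/d=\nu(t+1)^2+1-\nu$ and
\begin{align*}
\frac{\FP(\cF)-\FP(\cG)}d&=\frac{\tr(S^\cF-h_*I)^2-\tr(S^\cG-h_*I)^2}{d}\\
&=\nu(t+1)^2R(t)+(1-\nu)R(0)=\gamma\,\frac{\FP(\cF)}d .
\end{align*}
Taking $L$ large and then $d$ large proves b).
\end{proof}

\section{Replacing most of the vectors}\label{many}

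Let $g$ be a standard Gaussian variable in $\FF$, normalized by $\EE|g|^2=1$. For $0\leq u<1$ let $\tau_u$ be the $u$-quantile of $|g|^2$, and put
\begin{equation}\label{theta}
\theta(u)=\max_{\tau\geq0}\big[\EE\min\{|g|^2,\tau\}-(1-u)\tau\big]=\int_0^u\tau_v\,dv .
\end{equation}
The second equality holds because the maximum is attained at $\tau_u$. As $u\to0$ we have $\tau_u\sim u$ over $\CC$ and $\tau_u\sim\pi u^2/2$ over $\RR$. Hence $\theta(u)\sim\theta_0u^p$, with $\theta_0=1/2$ and $\theta_0=\pi/6$ respectively. Note that
\begin{equation}\label{kappa}
\max_{0\leq y\leq\eta}\ \theta_0^2\,y\,(\eta-y)^{2p}=\kappa\,\eta^{2p+1},
\end{equation}
with the maximum at $y=\eta/(2p+1)$. In the next two subsections, $1\leq k<d$ and $\eta=1-k/d$.

\subsection{Upper bounds}

\begin{pro}\label{onelevel}
Let $k>d/2$ and let $\cF$ be a $k$-minimizer with $\Gamma(\cF)>1$. Then exactly one eigenvalue $c>\ell$ has positive excess. With $n=n_c\geq k$, $r=r_c$ and $\delta=1-\ell/c$,
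\begin{equation}\label{twobounds}
\Gamma(\cF)-1\leq(1-\eta)^{-2}\min\Big\{\Big(1-\frac nd\Big)\delta^2,\ \frac{2r\delta}d\Big\}.
\end{equation}
\end{pro}
\begin{proof}
By Lemma \ref{relations}, such an eigenvalue $c$ exists, and it is unique because $n_c\geq k>d/2$. Suppose that $c'$ is an eigenvalue in $(\ell,c)$. Then $a_j=c'$ for $j\in I_{c'}$. Since $k\geq2$, \eqref{crit} gives $a_i\geq c$ for all $i\in I_c$, which contradicts $\sum_{I_c}a_i=cn$ and $|I_c|>n$. So there is no such $c'$.

Scale so that $c=1$. Eigenvalues above $1$ have excess zero. In Lemma \ref{gap} with $h\leq1$, their terms therefore cancel against those of the corresponding $a_i$. The choice $h=1$ gives $\FP(\cF)-\FP(\cG)\leq(d-n)\delta^2$. The choice $h=\ell$, together with $z_+^2\geq2\delta z-\delta^2$, gives
\[
\FP(\cF)-\FP(\cG)\leq n\delta^2-2\delta\big(n-(n+r)\ell\big)+(n+r)\delta^2=r\delta(2\ell+\delta)\leq2r\delta .
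\]
Finally, $\FP(\cG)\geq(\tr S)^2/d\geq k^2/d=(1-\eta)^2d$.
\end{proof}

The field enters as soon as there are two independent linear relations.

\begin{lem}\label{two}
In Proposition \ref{onelevel}, if $r\geq2$ and $\eta\leq1/8$, then $\delta\leq4\pi^2(2\eta)^p$.
\end{lem}
\begin{proof}
Take $H\subseteq I_c$ with $M=|H|=n+2\leq d+1$. Then $u=1-k/M\leq2\eta\leq1/4$. Let $Q$ be the orthogonal projection of $\FF^H$ onto a two-dimensional space of linear relations among $\{\phi_i\}_{i\in H}$. At least $M/2$ indices satisfy $Q_{ii}\leq4/M$.

Let $x$ be uniform on the unit sphere of the range of $Q$. For $0\leq\tau\leq1$, the event $|x_i|^2\leq\tau Q_{ii}$ has probability at least $\tau$ over $\CC$, and at least $\frac2\pi\sqrt\tau$ over $\RR$. Take $\tau=2u$ and $\tau=\pi^2u^2$ respectively. The expected number of indices with $|x_i|^2\leq4\tau/M$ is then at least $uM=M-k$. So some unit relation $x$ has $\Sigma_k(x)\leq4u\tau\leq4\pi^2u^p$, and Lemma \ref{relations}(2) applies.
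\end{proof}

\subsection{Lower bounds}

\begin{lem}\label{fill}
Let $n<d$ and $0<\delta<1$. Let $\cF_1$ be a Parseval frame for $\FF^n$ with $\la_{\min}(G_J)>\delta$ whenever $1\leq|J|\leq k$. By appending vectors of arbitrarily small norm, $\cF_1$ can be extended to a $k$-minimizer in $\FF^d$ with frame operator $I_n\oplus(1-\delta)I_{d-n}$.
\end{lem}
\begin{proof}
Append $L$ copies of an orthogonal basis of $(\FF^n)^\perp$ with squared norms $(1-\delta)/L$. Any set $K$ of at most $k$ new vectors has $\|G_K\|\leq k/L$. So \eqref{crit} holds for large $L$.
\end{proof}

\begin{pro}\label{lowone}
$\Gamma_\FF(d,k)-1\geq\frac1{16}\min\{\eta^3,\eta/d\}$.
\end{pro}
\begin{proof}
Let $b=\lceil(d-k)/2\rceil$, $n=d-b\geq b$ and $\delta=\eta/2$. Let $\cF_1$ be the Parseval frame of $n+1\leq d$ vectors in $\FF^n$ with Grammian $(\delta_{ij}-\frac1{n+1})_{i,j}$. For $1\leq|J|\leq k$,
\[
\la_{\min}(G_J)=1-\frac{|J|}{n+1}\geq\frac{n+1-k}{d}>\delta .
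\]
Extend $\cF_1$ to a $k$-minimizer $\cF\in\cB(\ba)$ by Lemma \ref{fill}, using vectors of squared norm at most $1/2$.

Put $w=\frac12\min\{1,b\delta\}$. Let $\mu\in\RR^d$ have $n$ entries $1-w/n$ followed by $b$ entries $1-\delta+w/b$. The first $n$ entries are at least $n/(n+1)$, the first $n+1$ have sum at least $n$, and the others are at least $1/2$. Hence $\ba\prec\mu$, and some $\cG\in\cB(\ba)$ has spectrum $\mu$. Then
\[
\FP(\cF)-\FP(\cG)=2w\delta-w^2\Big(\frac1n+\frac1b\Big)\geq w\delta\geq\min\Big\{\frac\eta4,\frac{\eta^3d}{16}\Big\}.
\]
The claim follows because $\FP(\cG)\leq\FP(\cF)\leq d$.
\end{proof}

\begin{pro}\label{lowtwo}
Along any sequence of pairs $(d,k)$ with $\eta\to0$ and $d\eta^4\geq1$,
\[
\Gamma_\FF(d,k)-1\geq(1-o(1))\,\kappa\,\eta^{2p+1}.
\]
\end{pro}
\begin{proof}
Put
\[
b=\Big\lfloor\frac{\eta d}{2p+1}\Big\rfloor,\qquad n=d-b,\qquad r=\lfloor\eta^{5/2}d\rfloor\geq\lfloor d^{3/8}\rfloor,\qquad N=n+r .
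\]
Then $u=1-k/N\sim\frac{2p}{2p+1}\eta$ and $s=r/N\sim\eta^{5/2}$. Let $Q$ be the projection given by Lemma \ref{gauss}, and let $\cF_1$ be a Parseval frame for $\FF^n$ with Grammian $I-Q$. Its squared norms are at most $1-s/3$. For $1\leq|J|\leq k$,
\[
\la_{\min}(G_J)=\min\Big\{\sum_{i\notin J}|x_i|^2:\ Qx=x,\ \|x\|=1\Big\}\geq(1-o(1))\,\theta(u).
\]
So Lemma \ref{fill} gives a $k$-minimizer $\cF$ with $\delta\sim\theta(u)$.

The mean eigenvalue of $S^\cF$ is $\bar c=1-b\delta/d=1-O(\eta^3)$, which eventually exceeds $1-s/3$. By Theorem \ref{SH} there is a tight frame with the same norms as $\cF$. Therefore
\[
\Gamma(\cF)-1=\frac{nb\,\delta^2}{d^2\,\bar c^{\,2}}\sim\frac{\eta}{2p+1}\,\theta_0^2\Big(\frac{2p\,\eta}{2p+1}\Big)^{2p}=\kappa\,\eta^{2p+1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem (D)}

a) The case $k=d$ is Theorem (B), so let $k<d$. For $\eta>1/8$ the upper bound follows from Theorem (C). For $\eta\leq1/8$ we use \eqref{twobounds}, in which $1-n/d\leq\eta$. If $r=1$, Lemma \ref{relations}(3) gives $\delta\leq\eta$, and we get $O(\min\{\eta^3,\eta/d\})$. If $r\geq2$, Lemma \ref{two} gives $O(\eta^{2p+1})$.

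In view of Proposition \ref{lowone}, it remains to bound $\Gamma_\FF(d,k)-1$ below by a multiple of $\eta^{2p+1}$. If $d\eta^4\leq1$ this follows from that proposition, since then $\eta^5\leq\min\{\eta^3,\eta/d\}$. If $d\eta^4\geq1$ it follows from Proposition \ref{lowtwo}, provided that $\eta$ is at most some absolute constant $\eta_0>0$. Now let $\eta>\eta_0$. If $d<2/\eta_0$, Proposition \ref{lowone} gives a constant lower bound. Otherwise we increase $k$ until $\eta\in[\eta_0/2,\eta_0]$, and use that $\Gamma_\FF(d,k)$ is nonincreasing in $k$.

\smallskip
b) Proposition \ref{lowtwo} gives $\Delta^-(\eta)\geq(1-o(1))\kappa\eta^{2p+1}$. For the upper bound, fix $\eta<1/2$ and $\eps>0$, and take $\rho$ from Lemma \ref{subspace}. Let $k=\lceil(1-\eta)d\rceil$ with $d$ large, and let $\cF$ be as in Proposition \ref{onelevel}. Put $y=1-n/d\in[0,\eta]$.

If $r<\rho$, then \eqref{twobounds} gives $\Gamma(\cF)-1\leq8\rho/d$. If $r\geq\rho$, take $H\subseteq I_c$ with $M=|H|=n+\rho\leq2k$. The linear relations among these vectors form a space of dimension at least $\rho$. Lemmas \ref{subspace} and \ref{relations}(2) give $\delta\leq\theta(1-k/M)+\eps$. Here $1-k/M=\frac{\eta-y}{1-y}+o(1)$ uniformly in $y$. Letting $d\to\infty$ and then $\eps\to0$ in \eqref{twobounds}, we obtain
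\[
\Delta^+(\eta)\leq(1-\eta)^{-2}\max_{0\leq y\leq\eta}\ y\,\theta\Big(\frac{\eta-y}{1-y}\Big)^2 .
\]
By \eqref{kappa}, the right side is $(1+o(1))\kappa\eta^{2p+1}$ as $\eta\to0$. \qed

\section{Appendix: Sparse approximation of vectors in a subspace}

The lemmas below are proved by standard concentration and net arguments, for which we refer to \cite{Ve}. The first is the restricted isometry property of a random projection, obtained as in \cite{BDDW}. The second expresses the robustness of Gaussian frames under erasures, which is studied in \cite{FM,Wa,HX}. The real order $u^3$, with the constant $\pi/6$ in a lower bound, appears in \cite{HX}. We prove the exact forms that we use.

\begin{lem}\label{rip}
For each $\zeta>0$ there is $\alpha_0>0$ with the following property. For all large $N$ and all $n\leq N$, some real orthogonal projection $P$ of size $N$ and rank $n$ satisfies $\|P_J-\frac nNI\|\leq\zeta$ for all its principal submatrices $P_J$ with $|J|\leq\alpha_0N$.
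\end{lem}
\begin{proof}
Choose $P$ uniformly at random. For a fixed unit vector $x$, the variable $\langle Px,x\rangle$ has mean $n/N$ and is distributed as a $2$-Lipschitz function of a uniform point on the sphere. It deviates from its mean by more than $\zeta/2$ with probability at most $2e^{-c_1\zeta^2N}$, where $c_1>0$ is absolute.

Let $j=\lfloor\alpha_0N\rfloor$. For each $J$ of size $j$, take a $\frac14$-net of the unit sphere of $\RR^J$ with at most $9^j$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. The nets have at most $\binom Nj9^j\leq(9e/\alpha_0)^{\alpha_0N}$ points in all. For small $\alpha_0$ a union bound finishes the proof.
\end{proof}

\begin{lem}\label{gauss}
Let $N$, $k$, $r$ vary so that $0<u=1-k/N\to0$, $s=r/N\asymp u^{5/2}$ and $r/\log N\to\infty$. Then eventually there is an orthogonal projection $Q$ of rank $r$ on $\FF^N$ such that $Q_{ii}\geq s/3$ for all $i$ and
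\[
\Sigma_k(x)\geq(1-o(1))\,\theta(u)\,\|x\|^2
\]
uniformly for $x$ in the range of $Q$.
\end{lem}
\begin{proof}
Let $A$ be an $N\times r$ matrix of independent copies of $g$. Fix an $s$-net of the unit sphere of $\FF^r$ with at most $(3/s)^{2r}$ points, and put $\sigma=(8s\log(3/s))^{1/2}=o(u)$. For $z$ in the net, consider the inequalities
\[
\|Az\|\leq(1+\sigma)\sqrt N,\qquad\frac1N\sum_i\min\{|(Az)_i|^2,\tau_u\}\geq\EE\min\{|g|^2,\tau_u\}-\sigma\tau_u .
\]
By Gaussian concentration and Hoeffding's inequality, each fails with probability at most $e^{-N\sigma^2/2}=(3/s)^{-4r}$. Also, each row of $A$ has squared norm less than $r/2$ with probability at most $e^{-r/16}$. By a union bound, we may fix $A$ for which none of these failures occurs.

Then $\|A\|\leq(1+\sigma)\sqrt N/(1-s)=(1+o(1))\sqrt N$. Since $\tau_u\asymp\theta(u)/u$, equations \eqref{var} and \eqref{theta} give
\[
\Sigma_k(Az)\geq N(\theta(u)-\sigma\tau_u)=(1-o(1))N\theta(u)
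\]
for $z$ in the net. The function $\sqrt{\Sigma_k}$ is $1$-Lipschitz, and $s=o(\sqrt{\theta(u)})$ because $p\leq3$. So $\Sigma_k(Az)\geq(1-o(1))N\theta(u)$ for all unit $z$. In particular $A$ has rank $r$.

Let $Q$ project onto the range of $A$. The estimate for $\Sigma_k$ follows from the bound on $\|A\|$. Moreover $Q\geq AA^*/\|A\|^2$, which gives $Q_{ii}\geq(1-o(1))\,s/2$.
\end{proof}

\begin{lem}\label{subspace}
For each $\eps>0$ there is an integer $\rho$ with the following property. If $k<M\leq2k$, then every $\rho$-dimensional subspace of $\FF^M$ contains a unit vector $x$ with $\Sigma_k(x)\leq\theta(1-k/M)+\eps$.
\end{lem}
\begin{proof}
Let $Q$ project onto the subspace, let $\mathbf g$ be a standard Gaussian vector in $\FF^M$, and put $x=\sqrt{M/\rho}\,Q\mathbf g$. Each $|x_i|^2$ is distributed as $q_i|g|^2$, where the numbers $q_i=MQ_{ii}/\rho$ have average $1$. For $0\leq\tau\leq\infty$ let
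\[
Y_\tau=\Big(\frac1M\sum_i\min\{|x_i|^2,\tau\}\Big)^{1/2}.
\]
By concavity in $q_i$ we have $\EE Y_\tau^2\leq\EE\min\{|g|^2,\tau\}\leq1$. Also $\EE Y_\infty^2=1$.

As a function of $\mathbf g$, $Y_\tau$ is $\rho^{-1/2}$-Lipschitz. Its variance is therefore at most $1/\rho$, by the Gaussian Poincar\'e inequality. With $Y_\tau'$ an independent copy, the Cauchy--Schwarz inequality gives
\[
\EE|Y_\tau^2-\EE Y_\tau^2|\leq\EE\big[|Y_\tau-Y'_\tau|\,(Y_\tau+Y'_\tau)\big]\leq3\rho^{-1/2}.
\]
Fix $0<\zeta<1$. If $\rho$ is large in terms of $\zeta$ alone, Markov's inequality gives an outcome with $|Y_\infty^2-1|\leq\zeta$ and
\[
Y_\tau^2\leq\EE\min\{|g|^2,\tau\}+\zeta\qquad\text{for all }\tau\in\zeta\mathbb Z\cap[0,5].
\]
For this $x$, the maximum in \eqref{var} is attained at some $\tau\leq\|x\|^2/k\leq4$. Rounding $\tau$ up to a multiple of $\zeta$ and using \eqref{theta}, we get $\Sigma_k(x)\leq M(\theta(1-k/M)+2\zeta)$. Since $\|x\|^2\geq(1-\zeta)M$ and $\theta\leq1$, the vector $x/\|x\|$ has the required property when $\zeta$ is small.
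\end{proof}

\end{document}
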